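\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{The sample complexity of sparse covariance estimation\\ in the local norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariance estimate $\Theta$ that will be inverted, or used to select a portfolio, should be accurate in relative terms: $(1-\epsilon)\Sigma\preceq\Theta\preceq(1+\epsilon)\Sigma$. We determine, up to logarithms, how many Gaussian samples this takes when $\Sigma$ is $n\times n$, has $d$ nonzeros per row and has condition number $\kappa$. The answer is $\epsilon^{-2}\min\{n,\,d\sqrt{\kappa n},\,\kappa^2d^2\}$ if the sparsity pattern is unknown, and $\epsilon^{-2}\min\{n,\,\kappa d\}$ if it is known. Thus there is a range of dimensions in which both the sample covariance and the thresholding bound can be beaten by a polynomial factor. In high dimension, not knowing the pattern squares the sample size needed for constant accuracy. The same sample sizes are necessary and sufficient for finding a long-only portfolio whose variance is within a factor $1/(1-\epsilon^2)$ of the minimum. Our estimators follow a path of local norms of the $\log\det$ barrier. For a known pattern they take $O(\log\kappa)$ inexact Newton steps and run in polynomial time.
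\end{abstract}

\section{Introduction}

Sparsity makes it possible to estimate a covariance matrix from fewer samples than variables. Thresholding \cite{bickel,elkaroui} is the basic method, and it is minimax optimal in spectral norm \cite{caizhou}. Many applications invert the estimate, which has led to positive definite variants \cite{rothman,xue}.

Let $x_1,\dots,x_N$ be independent draws from $\mathcal N(0,\Sigma)$ on $\R^n$, and let $S=\frac1N\sum_\ell x_\ell x_\ell^T$. Kyrillidis, Karimi Mahabadi, Tran-Dinh and Cevher \cite{source} compute
\begin{equation}\label{eq:logdet}
\argmin_{\Theta\succ0}\Big\{\tfrac12\|\Theta-S\|_F^2-\rho\log\det\Theta+\lambda\sum_{k,l}|\Theta_{kl}|\Big\}
\end{equation}
by an inexact proximal Newton method, and pass the result to Markowitz portfolio selection \cite{markowitz}. They measure optimization error in the local norm given by self-concordance. Their application calls for a \emph{statistical} guarantee of the same kind. A portfolio optimizer seeks out directions of small variance, so the relevant error is the relative one, $\|\Sigma^{-1/2}(\Theta-\Sigma)\Sigma^{-1/2}\|$. How many samples are needed to make it small?

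Suppose that $\Sigma$ has $d$ nonzeros per row and condition number $\kappa$, and ignore logarithms and the accuracy for now. The sample covariance needs $n$ samples. The best bounds we know of that exploit sparsity come from multiplying a spectral norm error by $\kappa$. This gives $\kappa^2d^2$ samples for thresholding, and $\kappa^2d$ for the masked sample covariance when the pattern is known \cite{levina,chen}. The lower bounds of \cite{caizhou,rigollet} use matrices close to the identity and do not involve $\kappa$. For a known pattern, likelihood methods are asymptotically efficient \cite{anderson}, but the analysis of their nonconvex objective in \cite{zwiernik} requires $N>n$. For portfolios, \cite{fan} bound the additive excess variance, and \cite{donoho} study a relative loss in the spiked model.

This paper closes the gap between the upper and lower bounds, up to logarithms, in all parameters at once. Our results are:
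\begin{itemize}
\item[$(i)$] With an unknown pattern, the sample complexity of relative error $\epsilon$ is $\Psi/\epsilon^2$, where
\[
\Psi(n,d,\kappa)=\min\{n,\ d\sqrt{\kappa n},\ \kappa^2d^2\}.
\]
The middle term is the smallest when $\kappa d^2\le n\le\kappa^3d^2$.
\item[$(ii)$] With a known pattern it is $\min\{n,\kappa d\}/\epsilon^2$. This is attained in polynomial time, with no penalty parameter to tune.
\item[$(iii)$] Both lower bounds already hold for selecting one long-only portfolio of nearly minimal variance. Hence they also settle the sample complexity of that problem.
\end{itemize}
For example, take $d$ constant and $\kappa=\sqrt n$. The earlier bounds are of order $n$, and \eqref{eq:logdet} does need order $n$ samples however it is tuned. The optimal order is $n^{3/4}$, or $n^{1/2}$ if the pattern is known.

\section{Preliminaries}

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, $\|\cdot\|$ for the spectral norm and $\cond(M)=\|M\|\|M^{-1}\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For $M\succ0$ put
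\[
\|E\|_{M,F}=\|M^{-1/2}EM^{-1/2}\|_F,\qquad \|E\|_M=\|M^{-1/2}EM^{-1/2}\|.
\]
The first is the local norm of $-\log\det$ at $M$, and the second is its spectral version. For symmetric $E$, the inequality $\|E\|_M\le\eta$ means $\pm E\preceq\eta M$.

Let $\mathcal S_d$ be the set of symmetric $n\times n$ matrices with at most $d$ nonzeros per column, and let
\[
\mathcal C(n,d,\kappa)=\{\Sigma\in\mathcal S_d:\ \kappa^{-1}I\preceq\Sigma\preceq I\}.
\]
A \emph{$d$-pattern} is a symmetric set $G\subset[n]^2$ that contains the diagonal and has at most $d$ elements per column. The symmetric matrices vanishing outside $G$ form a linear space $\mathcal L_G$. Throughout, $n\ge4$ and $\kappa\ge2$.

\begin{definition}[Sample complexities]
$N_{\rm cov}$ is the least $N$ for which some estimator satisfies $\|\Theta-\Sigma\|_\Sigma\le\epsilon$ with probability at least $0.9$, for every $\Sigma\in\mathcal C(n,d,\kappa)$. $N_{\rm port}$ is defined in the same way for the task of returning a vector $\widehat w$ in the simplex $\Delta=\{w\ge0:\one^Tw=1\}$ such that
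\begin{equation}\label{eq:port}
\widehat w^T\Sigma\widehat w\le\frac1{1-\epsilon^2}\min_{w\in\Delta}w^T\Sigma w .
\end{equation}
$N^\circ_{\rm cov}$ and $N^\circ_{\rm port}$ are the corresponding numbers for the class $\mathcal C(n,d,\kappa)\cap\mathcal L_G$ with $G$ known, maximized over $d$-patterns $G$.
\end{definition}

\noindent\textbf{Tools:} Besides Bernstein's inequality, we use three published facts.
\begin{itemize}
\item[(F1)] \cite{tropp} Let $Y$ be a centered $n_1\times n_2$ matrix with jointly Gaussian entries, and let $\sigma^2=\max\{\|\E YY^T\|,\|\E Y^TY\|\}$. Then $\Pr(\|Y\|\ge t)\le(n_1+n_2)e^{-t^2/2\sigma^2}$. By integration, $(\E\|Y\|^p)^{1/p}\le C\sigma\sqrt p$ for $p\ge\max\{1,\log(n_1+n_2)\}$.
\item[(F2)] \cite{liaw} Let $X$ be an $N\times n$ standard Gaussian matrix and $T=-T\subset\R^n$ a bounded set. Put $\omega(T)=\E\sup_{v\in T}z^Tv$ with $z\sim\mathcal N(0,I)$. With probability at least $1-2e^{-t^2}$,
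\[
\sup_{v\in T}\big||Xv|-\sqrt N|v|\big|\le C\Big(\omega(T)+t\sup_{v\in T}|v|\Big).
\]
\item[(F3)] \cite{bollobas,hoory} There is $\gamma\in(0,1]$ such that, for every even $a$, some graph on $a$ vertices with degrees at most $3$ has a Laplacian $L_a$ whose second smallest eigenvalue is at least $\gamma$. We also set $L_1=0$.
\end{itemize}

\section{The scheme in a nutshell}

We would like to fit a sparse matrix to $S$ in the local norm at $\Sigma$, but this norm is unknown. We therefore learn the norms at $\Sigma+tI$ one after another, halving $t$ each time and using a fresh batch of samples. Given $M\succ0$, a \emph{step of accuracy $\eta$} is a procedure that maps a batch to a symmetric matrix $\Theta$. It \emph{succeeds} if $\|\Theta-\Sigma\|_M\le\eta$.

\begin{algorithm}[ht]
\caption{Local-Norm Path Following (\texttt{LNPF})}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\kappa$, $\epsilon\in(0,1)$. Set $\Theta_0=0$ and $i_*=\lceil\log_2\kappa\rceil+2$.
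\FOR{$i=0,\dots,i_*$}
\STATE Set $t_i=2^{2-i}$ and $M_i=\Theta_i+t_iI$.
\STATE Set $\eta_i=1/10$ if $i<i_*$, and $\eta_i=\epsilon/3$ if $i=i_*$.
\STATE Obtain $\Theta_{i+1}$ from a fresh batch, by a step of accuracy $\eta_i$ at $M_i$.
\ENDFOR
\STATE \textbf{Output:} $\Theta=\Theta_{i_*+1}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Path invariant]\label{lem:path}
Let $0\preceq\Sigma\preceq I$. If steps $0,\dots,i-1$ succeed, where $i\le i_*$, then
\begin{equation}\label{eq:inv}
\tfrac34(\Sigma+t_iI)\preceq M_i\preceq\tfrac54(\Sigma+t_iI).
\end{equation}
In particular $\Sigma\preceq\frac43M_i$, $\|M_i^{-1}\|\le2^i$ and $\cond(M_i)\le3\cdot2^i$. If all steps succeed and $\Sigma\succeq\kappa^{-1}I$, then $\|\Theta-\Sigma\|_\Sigma\le\epsilon$.
\end{lemma}

All proofs are given in the supplementary material below. Refining a preconditioner in stages is a known device, used in spectral sparsification \cite{kapralov}, private covariance estimation \cite{kamath} and Newton methods for ill-conditioned losses \cite{marteau}. What has to be shown here is that one step needs few samples.

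\section{Inexact Newton steps on a known pattern}

When $G$ is known, the step is the least squares problem
\begin{equation}\label{eq:newton}
\min_{\Theta\in\mathcal L_G}\|\Theta-S\|_{M,F}^2 .
\end{equation}
At $M=M_i$ this is Anderson's scoring step \cite{anderson} for the likelihood of $\Theta+t_iI$ with data $S+t_iI$. In other words, it is a Newton step in which the Hessian of $-\log\det$ replaces that of the negative log-likelihood. Its fluctuations are governed by the following quantity.

\begin{lemma}[Variance of a step]\label{lem:lev}
Let $G$ be a $d$-pattern, let $M\succ0$, and let $(A_k)$ be a Frobenius-orthonormal basis of $M^{-1/2}\mathcal L_GM^{-1/2}$. Then
\[
\Big\|\sum_kA_k^2\Big\|\le\min\{n,\ d\cond(M)\}.
\]
\end{lemma}

The condition number enters only once, although $M^{-1/2}$ acts on both sides. This is the source of the gain over masking.

\begin{lemma}\label{lem:known}
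Let $G$ be a $d$-pattern, $\Sigma\in\mathcal L_G$, $M\succ0$, $0\preceq\Sigma\preceq\frac43M$ and $\eta\in(0,1)$. Suppose that $N\ge Cd\cond(M)\log^2n/\eta^2$. With probability at least $1-n^{-4}$, every $\Theta\in\mathcal L_G$ whose objective value in \eqref{eq:newton} is within $\eta^2/4$ of the minimum satisfies $\|\Theta-\Sigma\|_M\le\eta$.
\end{lemma}

\section{Steps on an unknown pattern}

Entries of size $N^{-1/2}$ cannot be located, yet together they can ruin the relative error. Our second step therefore does not try to find the pattern. Let $\mu\ge\max\{1,\|M^{-1}\|\}$, let $C_1$ be a large absolute constant, and put
\[
\tau=C_1\sqrt{\frac{d\log n}N},\qquad R=\frac{2\tau\sqrt{n\mu}}{\eta},
\]
\[
\mathcal Q=B_2\cap\{M^{-1/2}b:\ b\text{ has at most }2d\text{ nonzeros}\},\qquad
\mathcal T=B_2\cap R\conv\mathcal Q .
\]
The step returns any $\Theta\in\mathcal S_d$ that satisfies
\begin{align}
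|u^TM^{-1/2}(S-\Theta)e_j|&\le\tau&&\text{for all }u\in\mathcal Q,\ j\in[n],\label{eq:col}\\
|v^TM^{-1/2}(S-\Theta)M^{-1/2}v|&\le\eta/2&&\text{for all }v\in\mathcal T,\label{eq:quad}
\end{align}
and returns $0$ if there is none. Condition \eqref{eq:col}, in the spirit of the Dantzig selector \cite{candes}, controls each column of the error. The key observation is that, by symmetry of the error matrix, this confines every eigenvector with a large relative error to $\mathcal T$. The set $\mathcal T$ has small Gaussian width, so the sample covariance can be trusted on it even when $N\ll n$.

\begin{lemma}\label{lem:unknown}
Let $\Sigma\in\mathcal S_d$, $M\succ0$, $0\preceq\Sigma\preceq I$, $\Sigma\preceq\frac43M$ and $\eta\in(0,1)$. Suppose that $N\ge Cd\sqrt{n\mu}\,\log n/\eta^2$. With probability at least $1-n^{-4}$, the matrix $\Sigma$ satisfies \eqref{eq:col}--\eqref{eq:quad}, and every $\Theta\in\mathcal S_d$ that satisfies them has $\|\Theta-\Sigma\|_M\le\eta$.
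\end{lemma}

\section{\texttt{LNPF}: optimal sample complexity}

The batch sizes required by Lemmas \ref{lem:known} and \ref{lem:unknown} grow geometrically along the path, so the whole path costs about as much as its last step. Together with the lower bound of the next section, this gives our main results.

\begin{theorem}[Unknown pattern]\label{thm:unknown}
For all $n\ge4$, $d\ge6$, $\kappa\ge2$ and $0<\epsilon\le1/64$,
\[
c\,\frac{\Psi(n,d,\kappa)}{\epsilon^2}\le N_{\rm port}\le N_{\rm cov}\le C\,\frac{\Psi(n,d,\kappa)\log n}{\epsilon^2}.
\]
If $n\ge(\kappa^3d^2)^2$, then both $N_{\rm port}$ and $N_{\rm cov}$ are within constant factors of $\kappa^2d^2\log n/\epsilon^2$.
\end{theorem}

\begin{theorem}[Known pattern]\label{thm:known}
In the same range of parameters,
\[
c\,\frac{\min\{n,\kappa d\}}{\epsilon^2}\le N^\circ_{\rm port}\le N^\circ_{\rm cov}\le C\,\frac{\min\{n,\kappa d\}\log^2n}{\epsilon^2}.
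\]
The upper bound on $N^\circ_{\rm cov}$ is attained with $O(Nn^2+\kappa n^3\log(n/\epsilon))$ arithmetic operations if $\kappa d\le n$, and by the sample covariance otherwise.
\end{theorem}

The upper bounds hold for all $d\ge1$ and $\epsilon\in(0,1)$. The authors of \cite{source} single out the joint tuning of $\lambda$ and $\rho$ as a weakness of \eqref{eq:logdet}. With Newton steps, the sample size alone can decide where the path stops.

\begin{corollary}\label{cor}
There is a polynomial-time estimator, given only the samples and a $d$-pattern $G$, with the following property. For every $\kappa\le n$ with $N\ge C\kappa d\log^2n$ and every $\Sigma\in\mathcal C(n,d,\kappa)\cap\mathcal L_G$, it satisfies $\|\Theta-\Sigma\|_\Sigma\le C\sqrt{\kappa d/N}\log n$ with probability at least $0.9$. If all nonzero entries of $\Sigma$ exceed $C\sqrt{\log n/N}$ in magnitude, then $G$ need not be given.
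\end{corollary}

\begin{table}[ht]
\centering
\caption{Samples needed for a small constant relative error, up to logarithms.}\label{tbl}
\medskip
\begin{tabular}{lcc}
\toprule
 & Unknown pattern & Known pattern\\
\midrule
Sample covariance & $n$ & $n$\\
Thresholding \cite{bickel}, masking \cite{chen} (upper bounds) & $\kappa^2d^2$ & $\kappa^2d$\\
This work (upper and lower bounds) & $\min\{n,d\sqrt{\kappa n},\kappa^2d^2\}$ & $\min\{n,\kappa d\}$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tbl} compares these rates with earlier ones. The next statement shows that the factor $\kappa^2$ is a real limitation of masking and of \eqref{eq:logdet}. Part (b) also covers hard thresholding whenever it recovers the support.

\begin{proposition}\label{prop}
If $1\le N\le c\min\{n,\kappa^2\}$, there is $\Sigma\in\mathcal C(n,3,\kappa)$ for which each of the following has probability at least $1/2$.
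\begin{itemize}
\item[(a)] For all $\lambda,\rho>0$, the solution $\Theta$ of \eqref{eq:logdet} has $\|\Theta-\Sigma\|_\Sigma>1/2$.
\item[(b)] The restriction $\Theta$ of $S$ to the support of $\Sigma$ has $\|\Theta-\Sigma\|_\Sigma>1/2$.
\end{itemize}
\end{proposition}

\section{Application to portfolio optimization}

A relative error bound solves all minimum-variance problems with convex constraints simultaneously. This includes the long-only problem with a target return used in \cite{source}, for a given vector of expected returns.

\begin{lemma}\label{lem:port}
Let $\|\Theta-\Sigma\|_\Sigma\le\epsilon<1$, and let $\widehat w$ minimize $w^T\Theta w$ over a nonempty closed convex set $\mathcal W$. Then $\widehat w^T\Sigma\widehat w\le(1-\epsilon^2)^{-1}\min_{w\in\mathcal W}w^T\Sigma w$.
\end{lemma}

For a hyperplane this is the Kantorovich inequality; see \cite{donoho} for the link between relative loss and portfolios. In the other direction, the simplex alone is already as hard as estimating the whole matrix.

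\begin{theorem}[Lower bound]\label{thm:lower}
Let $s,g\ge1$ be integers, let $1\le m\le q$ be powers of two, and put $h=sm$. Suppose that
\[
2q\le\kappa,\qquad 2s+4\le d,\qquad 4ghq\le n,\qquad 0<\epsilon\le1/64 .
\]
Then $N_{\rm port}\ge c\,qsh\log(1+g/h)/\epsilon^2$. If $g=1$, the same bound holds for $N^\circ_{\rm port}$.
\end{theorem}

The hard instances consist of clusters of assets that hedge each other along an expander graph. Each cluster behaves like a single asset of low variance, but it inherits the sparsity budget of all its members. Ill-conditioning thus raises the effective degree from $d$ to as much as $\kappa d$. We connect small clusters to large ones by weak random correlations, and the size of the small clusters produces the three regimes of $\Psi$. The testing argument follows the combination of Assouad's and Le Cam's methods introduced by Cai and Zhou \cite{caizhou}.

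\section{Discussion}

Theorem \ref{thm:unknown} says when sparsity helps in the worst case. Up to logarithms, it saves samples exactly when $\kappa d^2\ll n$, whereas the thresholding bound requires $\kappa^2d^2\ll n$.

Three limitations remain. First, the step \eqref{eq:col}--\eqref{eq:quad} is an exhaustive search, and we do not know whether the rate $d\sqrt{\kappa n}$ can be reached in polynomial time. All the other rates are attained efficiently. Second, our bounds can differ by a factor $\log n$ for an unknown pattern and $\log^2n$ for a known one. Third, we treat Gaussian data with known mean, so the cost of estimating expected returns is not included.

\appendix
\section*{Supplementary material}

\section{Proofs for the path and its steps}

\begin{proof}[Proof of Lemma \ref{lem:path}]
Condition \eqref{eq:inv} says that $\pm(\Theta_i-\Sigma)\preceq\frac14(\Sigma+t_iI)$. It holds for $i=0$, since $\Theta_0=0$, $t_0=4$ and $\Sigma\preceq I$. If it holds for some $i<i_*$ and step $i$ succeeds, then
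\[
\pm(\Theta_{i+1}-\Sigma)\preceq\tfrac1{10}M_i\preceq\tfrac18(\Sigma+t_iI)\preceq\tfrac14(\Sigma+t_{i+1}I).
\]
From \eqref{eq:inv} we get $\Sigma\preceq\frac43M_i$, $\|M_i^{-1}\|\le4/(3t_i)\le2^i$ and $\cond(M_i)\le\frac53(1+1/t_i)\le3\cdot2^i$. Finally $t_{i_*}\le1/\kappa$. So $\Sigma\succeq\kappa^{-1}I$ implies $M_{i_*}\preceq\frac52\Sigma$, and the last step gives $\|\Theta-\Sigma\|_\Sigma\le\frac52\cdot\frac\epsilon3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lev}]
The $A_k$ are symmetric, so we must bound $\sum_k|A_kv|^2$ for a unit vector $v$. By Bessel's inequality,
\[
\sum_k|A_kv|^2=\sum_a\sum_k\langle A_k,e_av^T\rangle^2\le n .
\]

For the second bound put $Y_k=A_kM^{1/2}\in M^{-1/2}\mathcal L_G$. The $j$-th column of every $Y_k$ lies in $M^{-1/2}\operatorname{span}\{e_i:(i,j)\in G\}$. Let $P_j$ be the orthogonal projection onto this space, so that $\tr P_j\le d$. Given any matrix $Z$, let $\widetilde Z$ have columns $P_jZe_j$. Then $\langle Y_k,Z\rangle=\langle Y_k,\widetilde Z\rangle=\langle A_k,\widetilde ZM^{1/2}\rangle$, and Bessel's inequality gives
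\[
\sum_k\langle Y_k,Z\rangle^2\le\|M\|\sum_j|P_jZe_j|^2 .
\]
Take $Z=e_aw^T$ with $w=M^{-1/2}v$ and sum over $a$:
\[
\sum_k|A_kv|^2=\sum_k|Y_kw|^2\le\|M\|\sum_jw_j^2\tr P_j\le d\,\|M\|\,\|M^{-1}\|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:known}]
Let $\Pi(Y)=\sum_k\langle A_k,Y\rangle A_k$, with $(A_k)$ as in Lemma \ref{lem:lev}. Note that $\Pi(Y)=\Pi(Y^T)$. Put $y_\ell=M^{-1/2}x_\ell$. Since $\Sigma\in\mathcal L_G$, the exact minimizer $\Theta^\star$ of \eqref{eq:newton} satisfies
\[
X:=M^{-1/2}(\Theta^\star-\Sigma)M^{-1/2}=\frac1N\sum_\ell\Pi\big(y_\ell y_\ell^T-\E y_\ell y_\ell^T\big).
\]
Let $\nu=\min\{n,\lceil d\cond(M)\rceil\}$, so that $\sum_kA_k^2\preceq\nu I$ and $\nu\le N$. Let $p=4\log n$ and write $[Y]_p=(\E\|Y\|^p)^{1/p}$.

\emph{Decoupling.} Let $(y'_\ell)$ be an independent copy of $(y_\ell)$. We have $\Pi(yy^T-y'y'^T)=\Pi((y+y')(y-y')^T)$, and $(y+y',y-y')$ has the law of $\sqrt2(y,y')$. By Jensen's inequality,
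\[
[X]_p\le\frac2N\Big[\sum_\ell\Pi(y_\ell y_\ell'^T)\Big]_p\le\frac8{3N}\Big[\sum_\ell\Pi(z_\ell z_\ell'^T)\Big]_p ,
\]
where the $z_\ell,z'_\ell$ are independent standard Gaussian vectors. For the second inequality, add independent centered Gaussians to the $y_\ell$ and $y'_\ell$ to raise their covariance to $\frac43I$, and use Jensen's inequality again.

Given $(z'_\ell)$, the last sum is a symmetric Gaussian matrix. Its expected square is
\[
V=\sum_{\ell,a}\Pi(e_az_\ell'^T)^2=\sum_\ell W(z'_\ell)^TW(z'_\ell),\qquad W(z)=\sum_k(A_kz)\otimes A_k\in\R^{n^2\times n}.
\]
Hence (F1) gives $[X]_p\le C\sqrt p\,[V]_{p/2}^{1/2}/N$.

\emph{The conditional variance.} For a standard Gaussian $z$,
\[
\E W^TW=\sum_kA_k^2\preceq\nu I,\qquad \E WW^T=\Big(\sum_kA_k\otimes A_k\Big)^2\preceq\nu^2I .
\]
The last bound is the operator Cauchy--Schwarz inequality for $\sum_k(A_k\otimes I)(I\otimes A_k)$. Split the indices $\ell$ into at most $2N/\nu$ groups of size at most $\nu$. For one group, stack the matrices $W(z'_\ell)$ vertically into a Gaussian matrix $\overline W$, which has at most $n^3$ rows. The blocks are independent and centered, so $\E\overline W\,\overline W^T$ is block diagonal. Both it and $\E\overline W^T\overline W$ have norm at most $\nu^2$. By (F1), $[\overline W^T\overline W]_{p/2}\le Cp\nu^2$. Summing over the groups gives $[V]_{p/2}\le CpN\nu$.

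Therefore $[X]_p\le Cp\sqrt{\nu/N}$. By Markov's inequality, $\|X\|\le e[X]_p\le\eta/2$ with probability at least $1-n^{-4}$. For an inexact solution $\Theta$, Pythagoras' theorem gives $\|\Theta-\Theta^\star\|_M\le\|\Theta-\Theta^\star\|_{M,F}\le\eta/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unknown}]
We fix $C_1$ first and then take the constant in the sample size large. In particular $\tau\le1$.

\emph{$\Sigma$ satisfies \eqref{eq:col}.} The set $\mathcal Q$ is a union of at most $n^{2d}$ unit balls of subspaces of dimension at most $2d$. Each ball has a $\frac12$-net of at most $5^{2d}$ points, and it suffices to prove the bound $\tau/2$ on these nets. For fixed $u$ and $j$, the quantity $u^TM^{-1/2}(S-\Sigma)e_j$ is a centered average of $N$ independent products of two Gaussians, whose variances are at most $\frac43$ and $1$. By Bernstein's inequality and a union bound, the failure probability is at most $2n(5n)^{2d}e^{-cN\tau^2}\le n^{-4}/2$.

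\emph{$\Sigma$ satisfies \eqref{eq:quad}.} Let $T=\Sigma^{1/2}M^{-1/2}\mathcal T\subset2B_2$. The set $\Sigma^{1/2}M^{-1/2}\mathcal Q$ lies in a union of at most $n^{2d}$ centered balls of radius $2$ and dimension at most $2d$. Its Gaussian width is therefore at most $C\sqrt{d\log n}$. Convex hulls preserve width, so $\omega(T)\le CR\sqrt{d\log n}$. Write $S=\Sigma^{1/2}X^TX\Sigma^{1/2}/N$ with $X$ standard Gaussian. By (F2), with probability at least $1-n^{-4}/2$,
\[
\xi:=\sup_{v\in T}\Big|\frac{|Xv|}{\sqrt N}-|v|\Big|
\le C\Big(\frac{C_1d\sqrt{n\mu}\log n}{N\eta}+\sqrt{\frac{\log n}N}\Big)\le\frac\eta{10}.
\]
The left side of \eqref{eq:quad} at $\Theta=\Sigma$ is then at most $\xi(4+\xi)\le\eta/2$.

\emph{Every feasible $\Theta$ is accurate.} Assume that both events hold. Put $E=\Theta-\Sigma$ and $b_j=M^{-1/2}Ee_j$. Each column of $E$ has at most $2d$ nonzeros, so $b_j/|b_j|\in\mathcal Q$ whenever $b_j\ne0$. Applying \eqref{eq:col} with this vector to both $\Theta$ and $\Sigma$ gives $|b_j|\le2\tau$. Thus $b_j\in2\tau\mathcal Q$ for all $j$.

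Suppose that the symmetric matrix $D=M^{-1/2}EM^{-1/2}$ has a unit eigenvector $v$ with eigenvalue $\zeta$, where $|\zeta|>\eta$. Then
\[
v=\zeta^{-1}Dv=\zeta^{-1}\sum_j(M^{-1/2}v)_j\,b_j,\qquad \sum_j|(M^{-1/2}v)_j|\le\sqrt{n\mu}.
\]
Since $\mathcal Q=-\mathcal Q$, it follows that $v\in R\conv\mathcal Q$, so $v\in\mathcal T$. Applying \eqref{eq:quad} to both $\Theta$ and $\Sigma$ gives $|\zeta|=|v^TDv|\le\eta$, a contradiction.
\end{proof}

\section{Proofs for portfolios}

\begin{proof}[Proof of Lemma \ref{lem:port}]
After a linear change of variables we may assume $\Sigma=I$, and we may assume $\widehat w\ne0$. Since $|\Theta\widehat w-\widehat w|\le\epsilon|\widehat w|$, the angle between $\Theta\widehat w$ and $\widehat w$ is acute and has sine at most $\epsilon$. For $w\in\mathcal W$, first-order optimality then gives
\[
\sqrt{1-\epsilon^2}\,|\widehat w|\,|\Theta\widehat w|\le\widehat w^T\Theta\widehat w\le w^T\Theta\widehat w\le|w|\,|\Theta\widehat w|. \qedhere
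\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\alpha=16\epsilon\le\frac14$, $\delta=\alpha/s$ and $r=sgq$.

\emph{Step 1: clusters.} For a power of two $a\le q$, a \emph{cluster of size $a$} is a set of $a$ coordinates carrying the matrix $K_a=I+\frac{q-1}6L_a$, with $L_a$ from (F3). We have $I\preceq K_a\preceq qI$ and $K_a\one=\one$. The off-diagonal entries of $K_a$ are nonpositive, so $K_a^{-1}$ is entrywise nonnegative, with row sums $1$. Its largest entry lies on the diagonal. Separating the eigenvector $\one$ from the others gives
\begin{equation}\label{eq:green}
0\le(K_a^{-1})_{ij}\le\frac1a+\frac1{1+(q-1)\gamma/6}\le\frac{C_0}a,\qquad C_0=1+\frac6\gamma .
\end{equation}

\emph{Step 2: the prior.} A \emph{unit} consists of
\begin{itemize}
\item $r$ \emph{pairs} $(A_{k,0},A_{k,1})$ of clusters of size $m$, and
\item $h$ \emph{layers}, each made of $2g$ clusters of size $q$.
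\end{itemize}
It has $2rm+2ghq=4ghq$ coordinates. Fill $[n]$ with as many disjoint units as possible, and make each remaining coordinate a cluster of size $1$. The total number $\bar r$ of pairs satisfies $\bar rm\ge n/8$. Let $K$ be the direct sum of all the cluster matrices.

Give every coordinate $s$ \emph{slots}. A layer then has $2r$ slots, and a cluster in a pair has $h$ slots, which we number $1,\dots,h$. Independently for each unit and each of its layers $a\in[h]$, choose a uniformly random injection from the $r$ pairs of the unit to the slots of the layer. Let $j_a(k)$ be the coordinate that owns the slot assigned to pair $k$. Choose also independent uniform bits $\theta_k$. For every $k$ and $a$, join the owner of slot $a$ of $A_{k,\theta_k}$ to $j_a(k)$. This gives a simple graph with degrees at most $s$. Let $J$ be its adjacency matrix and set
\[
\Sigma=K-\delta J .
\]
This matrix has at most $s+4$ nonzeros per column, and its spectrum lies in $[\frac34,q+\frac14]$. Hence $\Sigma/(q+\frac14)\in\mathcal C(n,d,\kappa)$. A known rescaling does not affect the problem, so we work with $\Sigma$.

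For the known-pattern claim, where $g=1$, fix the injections arbitrarily and keep only the bits random. Let $G$ consist of the support of $K$ and the edges that arise for either value of each bit. It has at most $2s+4\le d$ elements per column.

If $J'$ is the adjacency matrix of any subgraph of this graph, then
\begin{equation}\label{eq:neumann}
(K-\delta J')^{-1}=\sum_{l\ge0}(\delta K^{-1}J')^lK^{-1},\qquad
\|(K-\delta J')^{-1}y\|_\infty\le\tfrac43\|K^{-1}y\|_\infty .
\end{equation}
Indeed $\delta K^{-1}J'$ is entrywise nonnegative, with row sums at most $\alpha\le\frac14$. All terms of the series are entrywise nonnegative.

\emph{Step 3: a good portfolio reveals most bits.} Let $u=\Sigma^{-1}\one$ and $z=\one^Tu$. By \eqref{eq:neumann}, all entries of $u$ lie in $[1,\frac43]$. So $u/z$, which minimizes the variance on $\{\one^Tw=1\}$, belongs to $\Delta$, and the minimum is $1/z$. For $\widehat w\in\Delta$, the relative excess variance is
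\begin{equation}\label{eq:excess}
z\,\widehat w^T\Sigma\widehat w-1=\frac{(z\widehat w-u)^T\Sigma(z\widehat w-u)}z\ge\frac9{16n}|z\widehat w-u|^2 .
\end{equation}
The cluster $A_{k,1-\theta_k}$ is isolated, so $u=1$ on it. On $A_{k,\theta_k}$ every degree equals $s$, and the first two terms of \eqref{eq:neumann} give $u\ge1+\alpha$.

Let $\widehat\theta_k$ indicate the cluster of pair $k$ on which $\widehat w$ has more total weight, with ties broken arbitrarily. If $\widehat\theta_k\ne\theta_k$, the sums of $z\widehat w-u$ over the two clusters differ by at least $m\alpha$. By Cauchy--Schwarz, the pair then contributes at least $m\alpha^2/2$ to $|z\widehat w-u|^2$. If at least $\bar r/8$ bits are wrong, \eqref{eq:excess} is at least
\[
\frac9{16n}\cdot\frac{\bar rm\alpha^2}{16}\ge\frac98\epsilon^2>\frac{\epsilon^2}{1-\epsilon^2},
\]
so \eqref{eq:port} fails.

\emph{Step 4: no bit can be learned.} Assume that
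\begin{equation}\label{eq:beta}
\beta:=\frac{4C_0^2N\delta^2}{mq}=\frac{4C_0^2N\alpha^2}{qsh}\le\frac15\log\Big(1+\frac gh\Big).
\end{equation}
Fix a pair $k$, and condition on the bits and slots of all other pairs. Let $\Sigma_-$ be $\Sigma$ with the edges of pair $k$ removed, and let $\mathbb P_-=\mathcal N(0,\Sigma_-)^{\otimes N}$. Let $\mathbb P_b$ be the conditional law of the data given $\theta_k=b$. It is a mixture over the slots of pair $k$. We show that $\chi^2(\mathbb P_b\|\mathbb P_-)\le\frac14$ for both values of $b$.

With respect to $A_{k,b}$ and its complement, $\Sigma_-^{-1}=P\oplus Q$ with $P=K_m^{-1}$. The difference $\Sigma-\Sigma_-$ has only the off-diagonal blocks $-\delta F$ and $-\delta F^T$. Here $F$ is a $0/1$ matrix with row sums $s$ and column sums at most $1$, and
\[
y:=F^T\one=\sum_{a=1}^he_{j_a(k)} .
\]
Let $(F',y')$ be an independent copy of $(F,y)$. For symmetric $X,X'$ of norm less than $1$, the likelihood ratios of $\mathcal N(0,I+X)$ and $\mathcal N(0,I+X')$ have inner product $\det(I-XX')^{-1/2}$ in $L^2(\mathcal N(0,I))$. We apply this after whitening by $\Sigma_-$, which leaves perturbations of norm at most $\frac13$. The matrix $I-XX'$ is then block diagonal, and its two blocks have the same determinant. Hence
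\[
1+\chi^2(\mathbb P_b\|\mathbb P_-)=\E\det(I-Z)^{-N},\qquad Z=\delta^2PFQF'^T .
\]
By \eqref{eq:neumann}, $Z$ is entrywise nonnegative with row sums at most $\frac43\delta^2s\le\frac12$. By \eqref{eq:green}, the entries of $Z^{l-1}P$ are at most $2^{1-l}C_0/m$. Therefore
\[
-\log\det(I-Z)=\sum_{l\ge1}\frac{\delta^2}l\tr\big(Z^{l-1}P\cdot FQF'^T\big)\le\frac{2C_0\delta^2}m\,y^TQy' .
\]
Put $\phi=\frac q{2C_0}Qy'$. The vector $y'$ is supported on clusters of size $q$ and has at most one nonzero in each of them. So \eqref{eq:green} and \eqref{eq:neumann} give $0\le\phi_j\le1$. Also $\one^TQy'\le\frac43h$, so $\sum_j\phi_j\le qh$. We have shown that
\[
1+\chi^2(\mathbb P_b\|\mathbb P_-)\le\E\exp\Big(\beta\sum_{a=1}^h\phi_{j_a(k)}\Big).
\]

In the known-pattern case this is at most $e^{\beta h}\le e^{1/5}$, by \eqref{eq:beta} with $g=1$.

In the unknown-pattern case, condition also on $y'$. The coordinates $j_a(k)$ are independent and lie in different layers. Each is the owner of a uniform slot among $r+1$ free ones, so it takes any given value with probability at most $s/r=1/(gq)$. Since $e^{\beta t}\le1+(e^\beta-1)t$ on $[0,1]$, the expectation is at most
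\[
\exp\Big(\frac{e^\beta-1}{gq}\sum_j\phi_j\Big)\le\exp\Big((e^\beta-1)\frac hg\Big)\le e^{1/5}.
\]
The last inequality uses \eqref{eq:beta} and $(1+t)^{1/5}\le1+t/5$. In both cases $\chi^2\le e^{1/5}-1<\frac14$.

\emph{Step 5: conclusion.} Each $\mathbb P_b$ is within total variation distance $\frac12\sqrt{\chi^2}\le\frac14$ of $\mathbb P_-$. So $\mathbb P_0$ and $\mathbb P_1$ are within $\frac12$ of each other, and $\Pr(\widehat\theta_k\ne\theta_k)\ge\frac14$ for every $k$. The number of wrong bits is at most $\bar r$ and has mean at least $\bar r/4$. It is therefore at least $\bar r/8$ with probability at least $\frac17$. By Step 3, every portfolio rule violates \eqref{eq:port} with probability at least $\frac17>0.1$ for some $\Sigma$ in the support of the prior. A successful rule thus needs a sample size that violates \eqref{eq:beta}, which is the claim.
\end{proof}

\section{Proofs of the sample complexity results}

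\begin{proof}[Proof of Theorem \ref{thm:unknown}]
Lemma \ref{lem:port} gives $N_{\rm port}\le N_{\rm cov}$.

\emph{Upper bound.} We give one estimator for each term of $\Psi$.

By (F2) with $T=B_2$, the sample covariance succeeds with $Cn/\epsilon^2$ samples.

For $N\ge\log n$, Bernstein's inequality shows that all entries of $S-\Sigma$ are at most $\lambda=C\sqrt{\log n/N}$ in magnitude, with probability at least $1-n^{-4}$. Set to zero the entries of $S$ of magnitude at most $\lambda$. The error is then supported on the support of $\Sigma$, and its entries are at most $2\lambda$ in magnitude. So the relative error is at most $2\kappa d\lambda$, and $C\kappa^2d^2\log n/\epsilon^2$ samples suffice. This is the argument of \cite{bickel}.

For the middle term we may assume $\kappa\le n$, since otherwise $d\sqrt{\kappa n}>n$. Run Algorithm \ref{alg} with the step \eqref{eq:col}--\eqref{eq:quad}. At stage $i$ use $\mu=2^i$ and $\lceil Cd\sqrt{n2^i}\log n/\eta_i^2\rceil$ samples. The batch is independent of $M_i$. If the earlier steps succeeded, Lemma \ref{lem:path} supplies the hypotheses of Lemma \ref{lem:unknown}. The total failure probability is at most $(\log_2n+4)n^{-4}<0.05$. Since $2^{i_*}\le8\kappa$, the batch sizes sum to at most $Cd\sqrt{\kappa n}\log n/\epsilon^2$.

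\emph{Lower bound.} Let $q$ be the largest power of two not exceeding $\min\{\kappa/2,n/4\}$, and put $H=\sqrt{n/(4q)}\ge1$. Let $s=\lfloor\min\{(d-4)/2,H\}\rfloor$, and let $m$ be the largest power of two not exceeding $\min\{q,H/s\}$. Put $h=sm\le H$ and $g=\lfloor n/(4hq)\rfloor\ge h$. The hypotheses of Theorem \ref{thm:lower} hold, and
\[
qsh\ge c\min\{q^2s^2,\ s\sqrt{qn}\}\ge c\,\Psi(n,d,q)\ge c\,\Psi(n,d,\kappa).
\]
The second inequality uses $s\ge c\min\{d,\sqrt{n/q}\}$. For the third, either $q\ge\kappa/4$, or else $q\ge n/8$ and $\Psi(n,d,q)\ge cn$. Since $\log(1+g/h)\ge\log2$, the lower bound follows.

If $n\ge(\kappa^3d^2)^2$, then $\Psi=\kappa^2d^2$. Moreover $h\le\kappa d/4$, so $g/h\ge n/(8h^2q)\ge\sqrt n$. This supplies the extra factor $\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}]
The middle inequality is again Lemma \ref{lem:port}. For the lower bound take $q$ as above, $m=g=1$ and $s=\lfloor\min\{(d-4)/2,n/(4q)\}\rfloor$. Then $qsh\log(1+1/h)\ge qs\log2\ge c\min\{n,\kappa d\}$.

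If $\kappa d>n$, the sample covariance gives the upper bound. Otherwise run Algorithm \ref{alg} with the step \eqref{eq:newton} and batches of size $\lceil Cd\,2^i\log^2n/\eta_i^2\rceil$. By Lemmas \ref{lem:path} and \ref{lem:known}, it succeeds with probability at least $0.95$ and uses at most $C\kappa d\log^2n/\epsilon^2$ samples.

The quadratic \eqref{eq:newton} has condition number at most $\cond(M_i)^2$ on $\mathcal L_G$, and applying its Hessian costs $O(n^3)$. On the event of success, $\Theta_i$ is within $\sqrt n$ of the exact minimizer in $\|\cdot\|_{M_i,F}$. Conjugate gradients started at $\Theta_i$ therefore reach objective accuracy $\eta_i^2/4$ in $O(2^i\log(n/\eta_i))$ iterations. Summing over $i$ gives the operation count.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Use the algorithm of the last proof with a different stopping rule. Let $i_*$ be the largest integer not exceeding $\log_2n+3$ for which stages $0,\dots,i_*-1$, at accuracy $1/10$, use at most $N/2$ samples. Spend the remaining samples on one exact step \eqref{eq:newton}. The assumptions imply $t_{i_*}\le1/\kappa$. If the earlier steps succeed, \eqref{eq:inv} gives $\frac34\Sigma\preceq M_{i_*}\preceq\frac52\Sigma$, so $\cond(M_{i_*})\le4\kappa$. Lemma \ref{lem:known} with $\eta=C\sqrt{\kappa d/N}\log n$ now gives the bound, with total failure probability below $0.05$. Under the last assumption, thresholding a separate half of the data recovers the support with probability at least $1-n^{-4}$, and we use this support as $G$.
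\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Since $c$ is small, $n$ and $\kappa$ are large. Let $\Lambda$ be the Laplacian of the graph on $\{1,\dots,6\}$ with edges $\{1,2\}$, $\{4,5\}$ and $\{5,6\}$. Put $\Sigma=(\kappa^{-1}I_6+\Lambda/6)\oplus I_{n-6}$.

(a) Suppose that $\|\Theta-\Sigma\|_\Sigma\le\frac12$ for some $\lambda,\rho$. Optimality gives $\Theta-S+\lambda U=\rho\Theta^{-1}$, where $|U_{kl}|\le1$ and $U_{kl}=\operatorname{sign}\Theta_{kl}$ on the support of $\Theta$. Comparing the quadratic forms at $e_1\pm e_2$ gives $4\Theta_{12}\le2/\kappa-1/3<0$. So $v=(e_1+e_2)/\sqrt2$ has $v^TUv=0$, and $\rho\,v^T\Theta^{-1}v\le v^T\Theta v$. It follows that
\[
\rho\le(v^T\Theta v)^2\le\frac9{4\kappa^2},\qquad\|\rho\Theta^{-1}\|\le\frac9{2\kappa}.
\]
The $(3,3)$ entry of the optimality condition gives $\lambda\le S_{33}+9/(2\kappa)$. Hence all entries of $\Theta-S$ are at most $S_{33}+9/\kappa$ in magnitude. Since $S$ has rank at most $N$,
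\[
\tr S/\sqrt N\le\|S\|_F\le\tfrac32\sqrt n+n(S_{33}+9/\kappa).
\]
By Markov's and Chebyshev's inequalities, $S_{33}\le4/\kappa$ and $\tr S\ge n/2$ hold together with probability at least $\frac12$. On this event the display contradicts $N\le c\min\{n,\kappa^2\}$.

(b) Let $v=e_4+e_5+e_6$. Then $v^T\Sigma v=3/\kappa$ and $v^T\Theta v=v^TSv-2S_{46}$. Relative error at most $\frac12$ would force $2|S_{46}|\le v^TSv+9/(2\kappa)$. By Markov's inequality, $v^TSv\le12/\kappa$ with probability at least $\frac34$. Given the fourth coordinates of the samples, $S_{46}$ is a centered Gaussian of variance $S_{44}\Sigma_{66}/N$. Since $\Sigma_{44},\Sigma_{66}\ge\frac16$, we have $|S_{46}|\ge c'/\sqrt N$ with probability at least $\frac34$, for an absolute constant $c'>0$. On the intersection of these events the forced inequality contradicts $N\le c\kappa^2$.
\end{proof}

\end{document}
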